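# Lower bounds for low-rank errors-in-variables regression with discrete covariates: an entropy threshold and a computational gap under LWE

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a rank-$r$ coefficient matrix with $d$ corrupted covariates and $n$ samples, the recovery bounds of Li and Wu contain a term proportional to $rd/n$ that survives when the response noise vanishes. We ask whether this term can be removed. We take i.i.d. centred covariates with finitely many integer-spaced values, a known entrywise error mechanism, at most $d$ responses, and a coefficient matrix with a Gaussian factor. The noise level is $d^{-a}$, the sample size is $d^b$ with $b>1$, and $r\log d/d\to\kappa$. Let $H$ be the conditional entropy of a covariate given its corrupted version.

If $a\kappa<H$, no estimator improves on regression calibration, even in the leading constant. If $a\kappa>H$ and distinct covariate values have distinct observation laws, an exhaustive search attains the error-free rate. If $\kappa<2H$ and learning with errors (LWE) is hard, calibration is still optimal among polynomial-time estimators, with the same constant, for every $a$. Under these assumptions, when $H/a<\kappa<2H$, polynomial time costs a factor of order at least $d^{2a}$ in squared error, for every $b>1$.

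## 1 Introduction

Covariates are often noisy or partly missing. For sparse regression, Loh and Wainwright [12] corrected the least squares loss with unbiased surrogates of the unobserved moments. Li and Wu [11] carried this method over to the multi-response model $Y=X\Theta^*+\sigma\epsilon$ with a low-rank matrix $\Theta^*\in\mathbb R^{d_1\times d_2}$. For Gaussian covariates, additive errors of level $\sigma_w$ and rank $r$, their bound on the squared Frobenius error has order
$$(\sigma+\omega\sigma_w)^2\,\frac{r\max(d_1,d_2)}{n},\qquad \omega\ge\|\Theta^*\|_*. \tag{1}$$
They give a similar bound for missing data and a proximal gradient method that reaches this precision. They leave non-Gaussian data for future work.

With clean covariates the prefactor in (1) is $\sigma^2$. For a single response, minimax lower bounds show that corruption has an unavoidable price, up to constant factors; see [1, 13, 21] and the recent work [18]. With many responses there is more room. Genotypes and many other covariates are discrete, and precise responses may then determine the corrupted entries. Two questions arise: when does this remove the price, and can it be done efficiently?

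Computational lower bounds are known for sparse regression with ill-conditioned designs [10, 22] and for Gaussian mixtures [2, 9]. For data missing not at random, Verchand et al. [19] find statistical–computational gaps in mean and covariance estimation, but nearly none in linear regression. These results do not cover the present model, in which the design is i.i.d. and a root-$n$ consistent estimator is easy to compute.

We answer the two questions in the model of Sect. 2, which has i.i.d. discrete covariates, a known error mechanism, a random coefficient matrix, polynomial scaling and $r=O(d_1/\log d_1)$. There are three contributions.

1. We find the optimal error, including its constant, below an entropy threshold (Theorem 1).
2. We show that the price of corruption disappears above that threshold, provided the error mechanism separates the covariate values (Theorem 2).
3. Under LWE, we show that for polynomial-time estimators the price stays the same at every polynomial noise level, for ranks up to $(2H-\varepsilon)d_1/\log d_1$ (Theorem 3). This is the main result.

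The third proof replaces all but one column of the coefficient matrix by columns that look Gaussian but reveal little about the covariates. The idea of such lossy LWE instances comes from cryptography [8, 14], and we lift them to Gaussian matrices as in [9]. The step specific to our problem is to compute the limiting Fisher information of the remaining column. It uses a second-moment argument of the kind in [16] and the Gaussian behaviour of random projections [5].

Sect. 2 describes the model, Sect. 3 states the theorems, and Sect. 4 specializes them to additive noise and missing data. Sect. 5 lists what remains open. All proofs are in the Appendix.

*Notation.* We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $\operatorname{dist}$ for Hamming distance. For a matrix $A$, $A_i$ is its $i$-th row, $A^+=(A^\top A)^{-1}A^\top$, and $[A]_r$ is a best rank-$r$ approximation. The density of $\mathcal N(0,\sigma^2I)$ is $\varphi_\sigma$, and $N$ is a standard normal variable independent of everything else. Logarithms are natural. A quantity is *negligible* if it is $O(d^{-k})$ for every $k$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. Constants $c,C>0$ do not depend on $d$.

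## 2 Problem setup

### 2.1 Model setting

Let $d=d_1\to\infty$ and $1\le r\le d_2\le d$. We observe $(Y,Z)$, where
$$Y=X\Theta^*+\sigma\epsilon\in\mathbb R^{n\times d_2},\qquad Z_{ij}\sim\mathbb Q(\cdot\mid X_{ij}),$$
and $\epsilon$ is an independent standard Gaussian matrix. The pairs $(X_{ij},Z_{ij})$ are i.i.d. with a known law that does not depend on $d$. The variable $X_{ij}$ has mean zero and a finite support $\mathcal A$ whose points differ by integers. Let $K$ be the diameter of $\mathcal A$. Define
$$M_{ij}=\mathbb E[X_{ij}\mid Z_{ij}],\qquad U=X-M,\qquad \mu^2=\mathbb EM_{ij}^2,\qquad v=\mathbb EU_{ij}^2 .$$
The entries of $X$, $M$ and $U$ are bounded by $K$. We assume $\mu^2>0$ and $v>0$. The results depend on two constants, the second being a Shannon entropy:
$$R_*=v/\mu^2,\qquad H=H(X_{ij}\mid Z_{ij})>0.$$

The parameter is $\Theta^*=GV^\top$. Here $G\in\mathbb R^{d\times r}$ has i.i.d. $\mathcal N(0,1/d)$ entries, and $V\in\mathbb R^{d_2\times r}$ is a fixed or random matrix with orthonormal columns. They are independent of each other and of $(X,Z,\epsilon)$. This is a normalized analogue of the ensemble simulated in [11]. Our lower bounds allow the estimator to know $V$, while our estimators do not use it.

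Throughout, $a>0$, $b>1$ and $\kappa\in[0,\infty)$ are fixed, and
$$\sigma=d^{-a},\qquad n=\lceil d^b\rceil,\qquad \frac{r\log d}{d}\to\kappa . \tag{2}$$
We use the normalized loss
$$\mathcal R(\hat\Theta)=\frac{n}{rd}\,\|\hat\Theta-\Theta^*\|_F^2 .$$

### 2.2 The calibrated estimator

Regression calibration [3] replaces $X$ by $M$. Let $\mathcal E$ be the event $\lambda_{\min}(M^\top M/n)\ge(1-1/\log d)\mu^2$. Set $\tilde\Theta=M^+Y$ on $\mathcal E$ and $\tilde\Theta=0$ otherwise. Define $\hat\Theta_{\rm cal}=[\tilde\Theta]_r$.

**Proposition 1.** *Under (2), $\limsup\mathbb E\,\mathcal R(\hat\Theta_{\rm cal})\le R_*$.*

### 2.3 Hardness condition

Let $\ell=\lceil d/\log^2d\rceil$, and let $q$ be the least prime above $d^{a+1}$.

**Assumption (LWE).** *Let $B\in\mathbb Z_q^{d\times\ell}$ and $\mathbf s\in\mathbb Z_q^\ell$ be uniform, and let $\mathbf e\sim\mathcal N(0,\sigma^2I_d)$, all independent. No randomized polynomial-time algorithm distinguishes $(B,\ B\mathbf s/q+\mathbf e \bmod 1)$ with non-negligible advantage from $B$ paired with an independent uniform vector in $[0,1)^d$.*

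This is decision LWE with a polynomial modulus and $\sigma q\gg\sqrt\ell$. By Regev [17], in the decision form of [15], a distinguisher would give a polynomial-time quantum algorithm for the worst-case lattice problems GapSVP and SIVP in dimension $\ell$, with approximation factor $\tilde O(\ell^{1+a})$.

In computational statements we suppose that the parameters, $V$, the pairs $(X_{ij},Z_{ij})$ and the map $Z_{ij}\mapsto M_{ij}$ can be computed or sampled in polynomial time. As usual in LWE reductions, real numbers carry polynomially many digits and exponentially small rounding errors are ignored.

## 3 Main results

All results concern the model of Sect. 2.1 under the scaling (2).

### 3.1 Statistical recovery bounds

**Theorem 1.** *Suppose that $a\kappa<H$. Then for every estimator and every $\varepsilon>0$,*
$$\mathbb P\{\mathcal R(\hat\Theta)\le(1-\varepsilon)R_*\}\to0 . \tag{3}$$

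**Theorem 2.** *Suppose that $a\kappa>H$ and that the laws $\mathbb Q(\cdot\mid x)$, $x\in\mathcal A$, are distinct. Then an exhaustive search recovers $X$ exactly w.o.p., and it yields an estimator with $\mathcal R(\hat\Theta)\le C\sigma^2$ w.o.p.*

**Remark 1.** (i) The threshold is $r\log(1/\sigma)=Hd$, whatever the value of $b$. It compares the information in one response vector with the uncertainty left in one covariate vector.

(ii) The bound in Theorem 2 is the rate of least squares with clean covariates. It holds for typical $\Theta^*$, and we do not claim it uniformly over rank-$r$ matrices.

### 3.2 Computational lower bound

**Theorem 3.** *Suppose that $\kappa<2H$ and that the LWE assumption holds. Then (3) holds for every randomized polynomial-time estimator and every $\varepsilon>0$, whatever the values of $a>0$ and $b>1$.*

**Remark 2.** (i) If $H/a<\kappa<2H$ and the assumptions of Theorems 2 and 3 hold, the best polynomial-time error is $(R_*+o(1))rd/n$. Exhaustive search achieves $O(d^{-2a}rd/n)$. No polynomial increase of the sample size closes this gap.

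(ii) Under Theorem 1 or 3, calibration is essentially the only optimal estimator in the respective class. Proposition 1 and (3) give $\mathcal R(\hat\Theta_{\rm cal})\to R_*$ in probability. Suppose that $\hat\Theta$ has the same limit. Applying (3) to the midpoint of the two estimators and using the parallelogram law gives $\|\hat\Theta-\hat\Theta_{\rm cal}\|_F^2=o_P(rd/n)$.

(iii) Here $\|\Theta^*\|_*$ is about $r$, so the expression (1) has order at least $r^2\cdot rd/n$. For our covariates, calibration removes the factor $r^2$. Under Theorem 3, nothing more can be gained in polynomial time.

## 4 Consequences for errors-in-variables regression

In both cases below the laws $\mathbb Q(\cdot\mid x)$ are distinct, so the corollaries follow from Proposition 1 and Theorems 2 and 3. Write $\sigma_x^2=\mathbb EX_{ij}^2=\mu^2+v$.

### 4.1 Additive noise case

Let $Z=X+W$, where $W$ is independent of $X$ and has i.i.d. $\mathcal N(0,\sigma_w^2)$ entries with $\sigma_w>0$ fixed. Comparison with the best linear predictor gives $0<R_*\le\sigma_w^2/\sigma_x^2$. For uniform signs, $M_{ij}=\tanh(Z_{ij}/\sigma_w^2)$.

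**Corollary 1.** *Let $H/a<\kappa<2H$. Some estimator has squared error $O(\sigma^2rd/n)$ w.o.p. Under LWE, every polynomial-time estimator has squared error at least $\big(\frac{v}{\sigma_x^2-v}-o_P(1)\big)\frac{rd}{n}$, and calibration attains this bound.*

### 4.2 Missing data case

Let each entry be missing independently with probability $\rho\in(0,1)$. Then $M$ is the zero-filled design, $H=\rho H(X_{ij})$, and $R_*=\rho/(1-\rho)$ for every covariate law in our class. The following example has $\kappa=H$.

**Corollary 2.** *Let the covariates be uniform signs, let $r=\lfloor\rho d/\log_2d\rfloor$, and let $a,b>1$. Some estimator has squared error $O(d^{-2a}rd/n)$ w.o.p. Under LWE, every polynomial-time estimator satisfies*
$$\|\hat\Theta-\Theta^*\|_F^2\ge\Big(\frac{\rho}{1-\rho}-o_P(1)\Big)\frac{rd}{n},$$
*and calibration attains this bound.*

## 5 Conclusion

For discrete covariates and a random coefficient matrix under (2), an entropy threshold decides whether measurement error has a statistical price. Under LWE and for $\kappa<2H$, efficient estimators pay the full price on both sides of that threshold.

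The gap proved here needs $a>1/2$ and a rank of order $d/\log d$. We do not settle the statistical boundary $a\kappa=H$, or the polynomial-time risk when both $\kappa\ge2H$ and $a\kappa\ge H$. Correlated covariates and continuous covariates are not covered.

## Appendix A. Proof of Proposition 1

We use two standard facts [20, Theorems 4.4.5 and 4.6.1]. First, a $k\times k'$ matrix with independent centred sub-Gaussian entries has norm at most $C(\sqrt k+\sqrt{k'}+t)$ with probability at least $1-2e^{-t^2}$. Second, the sample covariance of $n\ge d$ i.i.d. sub-Gaussian vectors of dimension $O(d)$ is within $C\sqrt{d/n}$ of its mean with probability at least $1-2e^{-d}$.

The rows of $(M,U)$ have covariance $\operatorname{diag}(\mu^2I,vI)$. Hence w.o.p. $\|G\|\le C$, $\|\epsilon\|\le C\sqrt n$, and
$$\Big\|\frac{M^\top M}{n}-\mu^2I\Big\|+\Big\|\frac{M^\top U}{n}\Big\|+\Big\|\frac{X^\top X}{n}-(\mu^2+v)I\Big\|\le C\sqrt{\frac dn}. \tag{A.1}$$
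In particular $\mathcal E$ holds w.o.p. Since $\mathcal E$ is independent of $\Theta^*$, its complement contributes a negligible amount to the risk.

On $\mathcal E$ we have $\tilde\Theta=\Theta_1+\sigma M^+\epsilon$, where $\Theta_1=\Theta^*+M^+U\Theta^*$ has rank at most $r$. The matrices $M_iU_i^\top$ are independent and centred, so
$$\mathbb E\|M^\top U\Theta^*\|_F^2=\frac rd\,n\,\mathbb E|M_1|^2|U_1|^2=(1+o(1))\,nrd\,\mu^2v .$$
Therefore $\mathbb E\,1_{\mathcal E}\|\Theta_1-\Theta^*\|_F^2\le(1+o(1))R_*rd/n$.

Given $M$, the matrix $M^+\epsilon$ is $(M^\top M)^{-1/2}$ times a standard Gaussian $d\times d_2$ matrix. So $1_{\mathcal E}\|M^+\epsilon\|^2\le Cd/n$, both in mean and w.o.p. For any $\Theta_1$ of rank at most $r$ and any $E$,
$$\|[\Theta_1+E]_r-\Theta_1\|_F\le\sqrt{8r}\,\|E\|, \tag{A.2}$$
because the difference has rank at most $2r$ and norm at most $2\|E\|$. Since $\sigma\to0$, the proposition follows. ∎

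The same estimates give two bounds needed later:
$$\mathbb E\|\tilde\Theta V-G\|_F^2\le(1+o(1))R_*\frac{rd}{n},\qquad \|\tilde\Theta-\Theta^*\|\le C\sqrt{\frac dn}\ \text{ w.o.p.} \tag{A.3}$$

## Appendix B. Proof of Theorem 1

Reveal $V$. Then $Y(I-VV^\top)$ is independent noise that can be simulated, and $\|\hat\Theta-\Theta^*\|_F\ge\|\hat\Theta V-G\|_F$. For both lower bounds we may therefore take $d_2=r$ and $\Theta^*=G$.

We work in a more general *hybrid model*. Let $(J,L)$ be a uniform position in a $d\times r$ matrix, and let $m=r-1$. Column $L$ of $G$ is $g\sim\mathcal N(0,I_d/d)$. The other columns form a random matrix $F\in\mathbb R^{d\times m}$, generated independently of everything else. When $F$ has i.i.d. $\mathcal N(0,1/d)$ entries, this is the original model.

For one sample, write $x,z,\bar x,u$ for the rows of $X,Z,M,U$. Its responses are
$$T=F^\top x+\sigma\epsilon'\in\mathbb R^m,\qquad y=g^\top x+\sigma\epsilon_0\in\mathbb R .$$

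**Definition B.1.** The matrix $F$ is *hiding* if there is $\theta=\theta_d\in(0,1)$ with $\limsup m\log(1/\theta)/d<H$ such that the following hold.

(a) W.o.p., $T$ lies in a set $\mathcal T$ of volume at most $(\sigma/\theta)^me^{o(d)}$ that depends only on the randomness used to generate $F$.

(b) For each fixed $\delta>0$, uniformly over $w\in\mathbb Z^d$ with at least $\delta d$ nonzero entries,
$$\mathbb E\exp\big(-|F^\top w|^2/4\sigma^2\big)\le\theta^me^{o(d)}.$$

Both conditions are trivial when $m=0$. Lemmas B.1–B.3 assume that $F$ is hiding. Let $x'$ be a conditionally independent copy of $x$ given $(z,F,T)$, and put $u'=x'-\bar x$.

**Lemma B.1.** *For each fixed $\tau>0$, w.o.p. $|u^\top u'|\le\tau d$.*

*Proof.* Let $\pi_z$ be the law of $x$ given $z$, and let $p(t)=\sum_x\pi_z(x)\varphi_\sigma(t-F^\top x)$. Given $(z,F)$, the triple $(x,x',T)$ has density
$$\pi_z(x)\pi_z(x')\,\varphi_\sigma(t-F^\top x)\,\varphi_\sigma(t-F^\top x')\big/p(t).$$
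Choose $\eta>0$ with $\theta^{-m}\le e^{(H-\eta)d}$ for large $d$, and fix $0<\gamma<\min\{\eta/3,\ \tau^2/2K^4\}$. Choose $\delta>0$ so that Hamming balls of radius $\delta d$ in $\mathcal A^d$ have at most $e^{\gamma d}$ points.

We discard two events. By (a), the event $p(T)<e^{-\gamma d}(\theta/\sigma)^m$ has probability at most $\mathbb P(T\notin\mathcal T)+e^{-\gamma d+o(d)}$. The event $\pi_z(x')>e^{-(H-\gamma)d}$ is exponentially unlikely, since $-\log\pi_z(x')$ is a sum of $d$ i.i.d. nonnegative variables with mean $H$.

Outside these events, integrate over $t$. The remaining probability that $|u^\top u'|>\tau d$ is at most
$$e^{\gamma d}\theta^{-m}\,\mathbb E_z\sum_{x,x'}\pi_z(x)\pi_z(x')\;\mathbb E_F\,e^{-|F^\top(x-x')|^2/4\sigma^2},$$
where the sum runs over pairs with $|u^\top u'|>\tau d$ and $\pi_z(x')\le e^{-(H-\gamma)d}$.

Pairs with $\operatorname{dist}(x,x')<\delta d$ contribute at most $e^{(3\gamma-\eta)d}$. For the other pairs use (b). Under $\pi_z\otimes\pi_z$, the products $u_ju_j'$ are independent, centred and bounded by $K^2$. By Hoeffding's inequality these pairs contribute at most $2e^{\gamma d+o(d)-\tau^2d/2K^4}$. Both contributions are exponentially small. ∎

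Let $P$ be the density of $y$ given $(z,F,T,g)$, and let $I_j=\mathbb E(\partial_{g_j}\log P(y))^2$.

**Lemma B.2.** *We have $d^{-1}\sum_jI_j\to1/R_*$.*

*Proof.* Let $\langle\cdot\rangle$ denote the average over $x$ given $(z,F,T)$. This conditional law does not involve $g$. For real $t$ define
$$f(t)=\langle\varphi_\sigma(t-g^\top u)\rangle,\qquad f_j(t)=\langle u_j\varphi_\sigma(t-g^\top u)\rangle .$$
Differentiating $P(y)=\langle\varphi_\sigma(y-g^\top x)\rangle$ and substituting $t=y-g^\top\bar x$ gives
$$I_j=\int\mathbb E\,\iota_j(t)\,dt,\qquad \iota_j=\frac{(\bar x_jf'+f_j')^2}{f}.$$

*Moments.* Let $\Sigma$ be the $2\times2$ Gram matrix of $u/\sqrt d$ and $u'/\sqrt d$, plus $\sigma^2I$. Let $\Phi_\Sigma$ be the density of $\mathcal N(0,\Sigma)$. For a bounded weight $\alpha(x,z)$ and $0\le k\le3$, integrating over $g$ gives
$$\mathbb E\big\langle\alpha\,\varphi_\sigma^{(k)}(t-g^\top u)\big\rangle^2=\mathbb E\big[\alpha(x,z)\alpha(x',z)\,\partial_1^k\partial_2^k\Phi_\Sigma(t,t)\big]. \tag{B.1}$$
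The eigenvalues of $\Sigma$ lie in $[\sigma^2,2K^2+1]$, so
$$|\partial_1^k\partial_2^k\Phi_\Sigma(t,t)|\le C\lambda_{\min}(\Sigma)^{-4}e^{-ct^2}.$$
By Lemma B.1 and Hoeffding's inequality for $|u|^2$ and $|u'|^2$, the matrix $\Sigma$ lies in any fixed neighbourhood of $vI$ w.o.p. Since $1/\sigma$ is polynomial in $d$, the exceptional event contributes $o(1)e^{-ct^2}$ to (B.1). In particular, (B.1) is at most $Ce^{-ct^2}$.

*Pointwise limit.* Let $\phi$ be the density of $\mathcal N(0,v)$. Taking $\alpha=1$ gives $\mathbb Ef^{(k)}(t)^2\to\phi^{(k)}(t)^2$. The same calculation with one copy of $u$ gives $\mathbb Ef^{(k)}(t)\to\phi^{(k)}(t)$. Taking $\alpha=u_j$ and averaging over $j$ gives
$$\mathbb Ef_J'(t)^2=\mathbb E\Big[\frac{u^\top u'}{d}\,\partial_1\partial_2\Phi_\Sigma(t,t)\Big]\to0.$$
Hence, for each $t$, $\iota_J(t)-\bar x_J^2\,\phi'(t)^2/\phi(t)\to0$ in probability.

*Domination.* We use a local form of Glaeser's inequality. Let $p$ be smooth and positive, and let $\Gamma=\sup_{[t-1,t+1]}|p''|$. Taylor's formula gives $0\le p(t)-s|p'(t)|+s^2\Gamma/2$ for $0<s\le1$. Taking $s^2=p(t)/(p(t)+\Gamma)$ yields
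$$\frac{p'(t)^2}{p(t)}\le\frac94\big(p(t)+\Gamma\big)\le\frac94\Big(p(t)+|p''(t)|+\int_{t-1}^{t+1}|p'''|\Big). \tag{B.2}$$

Let $p_j(t)=\langle(2K+x_j)\varphi_\sigma(t-g^\top u)\rangle$. Then $Kf\le p_j\le3Kf$ and $\bar x_jf'+f_j'=p_j'-2Kf'$. Thus
$$\iota_j\le6K\,\frac{(p_j')^2}{p_j}+8K^2\,\frac{(f')^2}{f}.$$
Applying (B.2) and the bound on (B.1) to $f$ and $p_j$ gives $\mathbb E\,\iota_j(t)^2\le Ce^{-ct^2}$.

This bound gives uniform integrability for each $t$ and domination in $t$. Therefore $d^{-1}\sum_jI_j\to\mu^2\int(\phi')^2/\phi=\mu^2/v$. ∎

Put $\zeta=\sqrt{n/R_*}\,(G-\tilde\Theta)$. Let $\mathcal F$ be the $\sigma$-field generated by the data, $(J,L)$, all entries of $G$ except $G_{JL}$, and any independent randomness.

**Lemma B.3.** *Uniformly over $\mathcal F$-measurable $D$ and measurable $\psi$ with $|\psi|\le1$,*
$$\mathbb E\psi(\zeta_{JL},D)-\mathbb E\psi(N,D)\to0 .$$

*Proof.* We use the near-equality case of the van Trees inequality [7]. Let $P_i$ be the density $P$ for sample $i$, and define
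$$\xi=\sqrt{R_*/n}\,\Big(d\,g_J-\sum_{i=1}^n\partial_{g_J}\log P_i(y_i)\Big).$$
Given $(g,F,J)$, the terms of the sum are independent and centred. Lemma B.2 and $d/n\to0$ give $\mathbb E\xi^2\to1$.

The law of $g_J$ given $\mathcal F$ is a finite Gaussian mixture. Integration by parts therefore gives
$$\mathbb E\,\partial_1\chi(\zeta_{JL},D)=\mathbb E\,\xi\,\chi(\zeta_{JL},D) \tag{B.3}$$
for $\chi(t,D)=t$, and for bounded $\chi$ that are uniformly Lipschitz in $t$. In particular $\mathbb E\,\xi\zeta_{JL}=1$.

The variable $\zeta_{JL}$ does not depend on $F$, so (A.3) gives $\mathbb E\zeta_{JL}^2\le1+o(1)$. Consequently $\mathbb E(\xi-\zeta_{JL})^2\to0$.

Stein's equation $\partial_1\chi(t,D)-t\chi(t,D)=\psi(t,D)-\mathbb E_N\psi(N,D)$ has a solution with $|\chi|\le\sqrt{2\pi}$ and $|\partial_1\chi|\le4$ [4, Lemma 2.4]. By (B.3), the difference in the lemma equals $\mathbb E(\xi-\zeta_{JL})\chi(\zeta_{JL},D)$, which tends to zero. ∎

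Now fix an estimator and $\tau>0$. Let $\psi(t)=\min(t^2,\tau)$ and $D=\sqrt{n/R_*}\,(\tilde\Theta-\hat\Theta)$. With $(J',L')$ a second independent uniform position, set
$$\Psi_{jl}=\psi(\zeta_{jl}+D_{jl})-\mathbb E_N\psi(N+D_{jl}),\qquad \Psi=\Psi_{JL}\Psi_{J'L'} .$$

**Lemma B.4.** *(i) If $F$ is hiding, then $\mathbb E\Psi\to0$. (ii) If $\mathbb E\Psi\to0$ in the original model for every integer $\tau\ge1$, then (3) holds.*

*Proof.* (i) The two positions coincide with probability $1/(rd)$. When they differ, $\Psi_{J'L'}$ is bounded and $\mathcal F$-measurable. Apply Lemma B.3.

(ii) In the original model both positions are independent of the data and of $G$. So $\mathbb E\Psi$ is the second moment of $(rd)^{-1}\sum_{j,l}\Psi_{jl}$, and this average tends to zero in probability. For every real $t$, $|N+t|$ is stochastically larger than $|N|$. Hence
$$\frac{\mathcal R(\hat\Theta)}{R_*}\ge\frac1{rd}\sum_{j,l}\psi(\zeta_{jl}+D_{jl})\ge\mathbb E\min(N^2,\tau)-o_P(1).$$
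Let $\tau\to\infty$. ∎

*Proof of Theorem 1.* By Lemma B.4, it suffices to show that a Gaussian $F$ is hiding. Take $\theta=\sigma$, so that $m\log(1/\theta)/d\to a\kappa<H$.

Given $x$, the coordinates of $T$ are centred Gaussians with variance at most $K^2+1$. Since $m\log\log d=o(d)$, condition (a) holds with $\mathcal T=[-\log d,\log d]^m$. The expectation in (b) equals
$$\Big(1+\frac{|w|^2}{2d\sigma^2}\Big)^{-m/2}\le\sigma^m(2/\delta)^{m/2}=\sigma^me^{o(d)}.\qquad∎$$

## Appendix C. Proof of Theorem 2

Split the sample in halves, and let $\Theta^0$ be $\tilde\Theta$ computed on the first half. We recover the covariates of the second half. In Steps 1–4, $X,Y,Z,\epsilon,n$ refer to that half.

Put $\beta=\min\{a,(b-1)/2\}$. By (A.3), w.o.p. $\|\Theta^0-\Theta^*\|\le Cd^{-\beta}$. Note that $\kappa>0$, so $d/r=O(\log d)$. The inequality $\mathbb P(\chi_r^2\le t)\le(et/r)^{r/2}$ then gives, for fixed $s>0$ and any nonrandom $w\ne0$,
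$$\mathbb P\big(|G^\top w|\le d^{-s+o(1)}|w|\big)\le e^{-s\kappa d+o(d)}. \tag{C.1}$$

*Step 1: correcting a nearby candidate.* Consider the nonzero $w\in\mathbb Z^d$ with entries bounded by $K$ and at most $2\delta d$ nonzero entries. Choose $\delta>0$ so that there are at most $e^{\beta\kappa d/8}$ of them. By (C.1), w.o.p. all of them satisfy $|G^\top w|\ge d^{-\beta/4}|w|$, and hence $|\Theta^{0\top}w|\ge\frac12d^{-\beta/4}|w|$.

Let $e_i=Y_i-\Theta^{0\top}X_i=(\Theta^*-\Theta^0)^\top X_i+\sigma\epsilon_i$. Given $(\Theta^0,\Theta^*)$, each coordinate of $\Theta^0e_i$ is centred and sub-Gaussian with parameter $Cd^{-\beta}$. So w.o.p. all these coordinates are at most $d^{-\beta}\log d$ in absolute value. Integer vectors satisfy $\sum_j|w_j|\le|w|^2$. Thus, for all $i$ and all the above $w$,
$$|e_i-\Theta^{0\top}w|^2-|e_i|^2\ge\big(\tfrac14d^{-\beta/2}-2d^{-\beta}\log d\big)|w|^2>0 .$$
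Let $\mathrm{Loc}_i(x)$ minimize $|Y_i-\Theta^{0\top}x'|$ over $x'\in\mathcal A^d$ with $\operatorname{dist}(x',x)\le\delta d$. We have shown that w.o.p.
$$\operatorname{dist}(x,X_i)\le\delta d\quad\Longrightarrow\quad\mathrm{Loc}_i(x)=X_i . \tag{C.2}$$

*Step 2: decoding with an accurate matrix.* Mark each entry independently with a small probability $p$. Form $\tilde Z$ by replacing each marked entry of $Z$ with an independent draw from its marginal law. Conditioning on the mark shows that
$$H(X_{ij}\mid\tilde Z_{ij})\le H+p\log|\mathcal A|+H(\mathrm{Bernoulli}(p)).$$
So we can fix $p>0$ and $H'$ with $H(X_{ij}\mid\tilde Z_{ij})<H'<a\kappa$.

Let $\mathcal L_i$ be the set of $x\in\mathcal A^d$ with $\mathbb P(X_i=x\mid\tilde Z_i)\ge e^{-H'd}$. It has at most $e^{H'd}$ elements. It contains $X_i$ w.o.p. by Chernoff's bound, which applies because the reciprocal of the conditional probability of $X_{ij}$ has mean at most $|\mathcal A|$.

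For a matrix $\Theta$, let $x_i(\Theta)$ minimize $|Y_i-\Theta^\top x|$ over $\mathcal L_i$. Let $X(\Theta)$ be the matrix with rows $\mathrm{Loc}_i(x_i(\Theta))$. W.o.p. $|\epsilon_i|\le2\sqrt d$ for all $i$. If $\|\Theta-\Theta^*\|\le\sigma\log d$, comparison with the residual of $X_i$ then gives
$$|G^\top(x_i(\Theta)-X_i)|\le C\sigma\sqrt d\log d.$$
The pair $(\mathcal L_i,X_i)$ is independent of $G$. By (C.1), the probability that some element of $\mathcal L_i$ at distance more than $\delta d$ from $X_i$ satisfies this inequality is at most $e^{(H'-a\kappa)d+o(d)}$. Together with (C.2), this shows that w.o.p., simultaneously for all $\Theta$,
$$\|\Theta-\Theta^*\|\le\sigma\log d\quad\Longrightarrow\quad X(\Theta)=X . \tag{C.3}$$

*Step 3: search and validation.* Consider all $d\times d_2$ matrices with entries in $(\sigma/d)\mathbb Z\cap[-d,d]$. There are $e^{O(d^2\log d)}$ of them. Call such a $\Theta$ *admissible* if, for every $i$, row $i$ of $X(\Theta)$ is fixed by $\mathrm{Loc}_i$, and
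$$\|Y-X(\Theta)\Theta\|\le\sigma\sqrt{n\log d}.$$
W.o.p. the grid point nearest to $\Theta^*$ is within $\sigma$ of it. By (A.1), (C.2) and (C.3), this point is admissible and has $X(\Theta)=X$.

Let $Q_x$ be the density of $\mathbb Q(\cdot\mid x)$ with respect to the marginal law of $Z_{ij}$. It is at most $1/p_{\min}$, where $p_{\min}$ is the smallest atom of $X_{ij}$. Select an admissible $\Theta$ for which $\hat X=X(\Theta)$ maximizes
$$\Lambda(X')=\prod_{(i,j)\text{ marked}}Q_{X'_{ij}}(Z_{ij}).$$

Condition on the first half and on $(X,Y,\tilde Z)$. This fixes all the candidates. The pairs formed by a mark and the corresponding $Z_{ij}$ remain independent across entries. An entry is marked with conditional probability
$$\frac{p}{p+(1-p)Q_{X_{ij}}(\tilde Z_{ij})}\ge p\,p_{\min},$$
and a marked $Z_{ij}$ has law $\mathbb Q(\cdot\mid X_{ij})$. Distinct laws have Hellinger affinity below one. So each candidate $X'$ satisfies, conditionally,
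$$\mathbb P\{\Lambda(X')\ge\Lambda(X)\}\le\mathbb E\sqrt{\Lambda(X')/\Lambda(X)}\le e^{-c\operatorname{dist}(X',X)} .$$
A union bound gives $\operatorname{dist}(\hat X,X)\le Cd^2\log d$ w.o.p.

*Step 4: exact recovery.* All but at most $k=\lceil d\log^2d\rceil$ rows of $\hat X$ are within $\delta d$ of the true rows. By admissibility and (C.2), those rows are correct. Let $I$ index them, and let $X_I$ be the corresponding submatrix.

The first fact in Appendix A and a union bound show that, w.o.p., every submatrix of $X$ with $k$ rows has squared norm $O(k\log n)=o(n)$. With (A.1), this gives $\lambda_{\min}(X_I^\top X_I)\ge cn$. Admissibility gives
$$\|X_I(\Theta-\Theta^*)\|\le\sigma\sqrt{n\log d}+\sigma\|\epsilon\|\le2\sigma\sqrt{n\log d}.$$
Hence $\|\Theta-\Theta^*\|\le\sigma\log d$, and (C.3) yields $\hat X=X$.

Exchanging the halves recovers the whole design. For the full sample, (A.1) and (A.2) then give, w.o.p.,
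$$\|[X^+Y]_r-\Theta^*\|_F^2\le8r\sigma^2\|X^+\epsilon\|^2\le C\sigma^2rd/n.\qquad∎$$

## Appendix D. Proof of Theorem 3

If $a\le1/2$, then $a\kappa<H$ and Theorem 1 applies. So assume $a>1/2$. Put $h=1/(\sqrt d\log d)$, and let $\nu$ be the density of $\mathcal N(0,1/d)$. Poisson summation gives, uniformly in $t$,
$$\vartheta(t):=h\sum_{k\in\mathbb Z}\nu(t+hk)=1+O\big(e^{-2\pi^2\log^2d}\big). \tag{D.1}$$

Given $A\in[0,1)^{d\times m}$, its *lift* $F$ has independent entries $F_{jk}\in h(A_{jk}+\mathbb Z)$, where the point $t$ has probability $h\nu(t)/\vartheta(t)$. The lift can be sampled in polynomial time. If $A$ is uniform, the entries of $F$ are i.i.d. with density $\nu/\vartheta$. By (D.1), $F$ is then within negligible total variation distance of a Gaussian matrix.

**Lemma D.1.** *Let $A=BS/q+E\bmod1$, where $B\in\mathbb Z_q^{d\times\ell}$ and $S\in\mathbb Z_q^{\ell\times m}$ are uniform and $E$ has i.i.d. $\mathcal N(0,\sigma^2)$ entries, all independent. If $\kappa<2H$, the lift of $A$ is hiding with $\theta=d^{-1/2}$.*

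*Proof.* First, $m\log(1/\theta)/d\to\kappa/2<H$.

*Condition (a).* By (D.1) and the Gaussian tail bound, w.o.p. all entries of $F$ are at most $\log d/\sqrt d$ in absolute value. Hoeffding's inequality for $x$ then shows that $T\in[-2\log^2d,2\log^2d]^m$ w.o.p.

Fix $x_0\in\mathcal A^d$ and let $w=x-x_0\in\mathbb Z^d$. By construction,
$$T\in F^\top x_0+h\big(\mathbb Z^m+S^\top B^\top w/q\big)+\big(hE^\top w+\sigma\epsilon'\big).$$
The middle term depends on $w$ only through $B^\top w\bmod q$. It is therefore one of at most $q^\ell$ cosets of $h\mathbb Z^m$, determined by $S$.

Given $x$, the coordinates of the last term are centred Gaussians with variance at most $\sigma^2(1+h^2K^2d)\le2\sigma^2$. So w.o.p. they are at most $\sigma\log d$ in absolute value.

Let $\mathcal T$ be the part of the cube $[-2\log^2d,2\log^2d]^m$ that lies coordinatewise within $\sigma\log d$ of one of these cosets shifted by $F^\top x_0$. Then $T\in\mathcal T$ w.o.p., and
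$$\operatorname{vol}(\mathcal T)\le q^\ell\Big[\Big(\frac{4\log^2d}{h}+2\Big)2\sigma\log d\Big]^m\le q^\ell\big(C\sigma\sqrt d\log^4d\big)^m .$$
Both $\ell\log q$ and $m\log\log d$ are $o(d)$, so the right side is $(\sigma/\theta)^me^{o(d)}$.

*Condition (b).* Let $\mathsf Q(\xi)$ be the largest probability that a random variable $\xi$ assigns to a closed interval of length $h/2$. The Kolmogorov–Rogozin inequality [6] states that independent variables satisfy
$$\mathsf Q\Big(\sum_j\xi_j\Big)\le C\Big(\sum_j\big(1-\mathsf Q(\xi_j)\big)\Big)^{-1/2}$$
with an absolute constant $C$.

Condition on $A$. If $w_j\ne0$, the atoms of $w_jF_{jk}$ are at least $h$ apart, and each has mass at most $1/\log d\le1/2$. Hence $\xi=\sum_jw_jF_{jk}$ satisfies
$$\mathbb E\big[e^{-\xi^2/4\sigma^2}\mid A\big]\le\frac{C}{\sqrt{\delta d}}+e^{-h^2/64\sigma^2}\le\frac{C_\delta}{\sqrt d},$$
where the last step uses $a>1/2$. The columns of $F$ are independent given $A$. So the expectation in (b) is at most $(C_\delta\theta)^m=\theta^me^{o(d)}$. ∎

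*Proof of Theorem 3.* Fix a polynomial-time estimator and an integer $\tau\ge1$. Consider the following test on an input $A\in[0,1)^{d\times m}$.

1. Lift $A$ to $F$, and sample the hybrid model with this $F$, including $n$ observations.
2. Run the estimator on the observations, and compute the statistic $\Psi$ of Lemma B.4.
3. Accept with probability $(1+\Psi/\tau^2)/2$.

The test knows $G$, and $n$ is polynomial in $d$, so it runs in polynomial time.

If $A$ is distributed as in Lemma D.1, then $\mathbb E\Psi\to0$ by Lemma B.4(i). Now replace the columns of $A$ by uniform columns, one at a time. Each replacement changes the acceptance probability negligibly under the LWE assumption: a distinguisher can insert its challenge at a random column and generate the other columns from $B$. Thus $\mathbb E\Psi\to0$ for uniform $A$ as well.

For uniform $A$, the hybrid model is within negligible total variation distance of the original model. Lemma B.4(ii) now gives (3). ∎
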